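# MAINTAINING POLYNOMIALS IN THE SAMPLE MOMENTS OVER SLIDING WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a sliding window of length $N$, a sum of positive numbers is easy to approximate and a sum of signed numbers is hard. The variance is easy, although its formula subtracts one sum from another. We ask when cancellation is harmless, and we answer for every fixed polynomial in the sample moments of data of fixed dimension. Our window consists of the last $N$ clock ticks, ticks may be idle, and items have $\Theta(\log N)$ bits with a sufficiently large constant. Up to a factor $O(\log^2 N)$ and a constant rescaling of $N$, the space needed for relative error $\epsilon$ equals a static quantity, which measures the effect of adding one more copy of a frequent item. A dichotomy follows. Suppose that another copy of an item occurring $t$ times changes the statistic by a relative amount $O(1/t)$ for all large $t$. Then a deterministic histogram needs only $O(\frac1\epsilon\log^2 N)$ bits and $O(1)$ amortized arithmetic operations per tick. For nonconstant statistics and small $\epsilon\ge N^{-1/2}$, this space is optimal among deterministic algorithms. For every other polynomial, even a randomized constant-factor approximation needs $N^{\Omega(1)}$ bits. It is decidable which case holds. In the second case every rational exponent in $(0,1]$ occurs, and it is undecidable whether sublinear space suffices.

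**Key words.** data streams, sliding windows, sample moments, exponential histograms, dichotomy

**AMS subject classifications.** 68W25, 68Q17, 68P05, 14P10

## 1. Introduction.

Most descriptive statistics are computed by keeping a few running sums and combining them in a formula. Datar, Gionis, Indyk, and Motwani [8] showed that a sum of positive integers of polynomial size can be kept over the last $N$ elements of a stream, with relative error $\epsilon$, in $O(\frac1\epsilon\log^2N)$ bits. They proposed their exponential histogram as a general replacement for counters. They also showed that a signed sum needs $\Omega(N)$ bits, and they closed by asking about other statistics, such as the variance.

The variance turned out to be easy [1, 17], so a subtraction in the formula does not by itself make a statistic hard. Nor does the absence of one make it easy. For real data, let $n$ be the number of items in the window and let $s_j$ be the sum of their $j$th powers. For fixed $\epsilon$, the three polynomials
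$$ns_2-s_1^2,\qquad s_2+s_1^2,\qquad s_1^2$$
need about $\log^2N$, $\sqrt N$, and $N$ bits, respectively, as we shall see. Given an arbitrary formula of this kind, what determines its cost? We show that it is enough to ask how the formula reacts to a duplicate.

**1.1. Motivation, model, and related work.** Items come from a domain $X=X_1\times\cdots\times X_m$, in which each $X_i$ is $\mathbb R$, $[0,\infty)$, or a finite set of integers. A *sample* $A$ is a finite multiset of items. We write $A(x)$ for the multiplicity of $x$, $|A|$ for the size of $A$, and $A+tx$ for $A$ with $t$ more copies of $x$. Let $\phi(x)\in\mathbb R^D$ list all monomials in $x$ of degree at most $k$, including the constant $1$. The *moment vector* of $A$ is $\mu(A)=\sum_xA(x)\phi(x)$. A *moment statistic* is a function
$$f(A)=P(\mu(A)),$$
where $P$ is a polynomial of degree at most $d$ with integer coefficients. We may assume $k\ge2$ and $d\ge1$. Throughout, $X$ and $P$ are fixed, all constants may depend on them, and $N$ is sufficiently large.

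We use the clock-tick model of [8, section 5]. At each tick one item arrives or the tick is idle, and the window is the sample formed by the items of the last $N$ ticks. A stream has *precision* $b$ if all coordinates are multiples of $2^{-b}$ of absolute value at most $2^b$. Put $\ell=b+\log N$. Our algorithm also works on streams without idle ticks. Our lower bounds need idle ticks, or else an item that $f$ ignores, such as $0$ when $P$ does not involve $|A|$.

Babcock et al. [1] maintained the variance with $O(\epsilon^{-2}\log N)$ buckets, and Zhang and Guan [17] reduced this to $O(\epsilon^{-1}\log N)$. The weakly additive functions of [8] and the smooth and almost-smooth functions of [5, 12] give sufficient conditions for small space, and all of them assume monotonicity. The closest algorithmic work is that of Braverman et al. [4], who maintain spectral approximations and $\ell_1$ subspace embeddings over a window. Their results cover the statistics that such approximations determine, for example Gram determinants and regression residuals. None of these methods gives a necessary condition.

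Complete classifications are known for two other families. Braverman, Ostrovsky, and Roytman [6] give a zero-one law for sums of a nondecreasing function of the item frequencies, and Ganardi et al. [9] classify membership in regular languages. To our knowledge, no classification was known for polynomials in the moments, even for polynomials in the counters of a finite alphabet.

We borrow three ideas. Lemma 1 is a variant of the degree principle of Timofte [16], and we prove it by the method of Görlach, Riener, and Weisser [10]. Lemma 5 uses the principle that total sensitivity is bounded by dimension [14]. The volume argument in Lemma 6 is modeled on the bounds for online leverage scores and online $\ell_1$ sensitivities in [7, 4].

**1.2. Summary of results.** We study the following problem.

PROBLEM 1 (MOMENTSTATISTIC). *Given a stream of precision $b$ and an integer $1/\epsilon$ between $2$ and $N$, report at every tick a number within $\epsilon|f(W)|$ of $f(W)$, where $W$ is the current window.*

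A randomized algorithm must give each answer correctly with probability at least $2/3$. A *factor-$\alpha$ approximation* need only have the right sign and be within a factor $\alpha$ in magnitude.

Define the relative effect of an item by
$$r(A,x)=\frac{|f(A+x)-f(A)|}{|f(A)|},$$
where $0/0=0$ and a positive number divided by $0$ is $\infty$. This is a relative, finite-sample form of the influence curve of robust statistics [11]. For $0<\epsilon\le1$, the *duplicate sensitivity* of $f$ is
$$\sigma_\epsilon(n)=\sup\big\{A(x)\min\big(1,\,r(A,x)/\epsilon\big):\ |A|\le n,\ x\in X\big\}.$$
Write $\sigma=\sigma_1$, so that $\sigma\le\sigma_\epsilon\le\sigma/\epsilon$. We call $f$ *stable* if $\sigma$ is bounded. Equivalently, there is a constant $K$ such that $r(A,x)\le K/A(x)$ whenever $A(x)\ge K$. These definitions mention neither time nor precision.

Sections 3 and 4 show that, for $b_0\log N\le b=O(\log N)$ with a suitable constant $b_0$, the number $S$ of bits needed for MOMENTSTATISTIC satisfies
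$$\Omega\big(\sigma_\epsilon(N/3)\big)-O(1)\ \le\ S\ \le\ O\big((\sigma_\epsilon(2N)+1)\log^2N\big).$$
The upper bound is deterministic, and the lower bound holds for randomized algorithms. The count of 1's has $\sigma_\epsilon=O(1/\epsilon)$, so the factor $\log^2N$ cannot be removed in general.

The upper bound is the main difficulty. Duplicate sensitivity constrains only exact repetitions, and a stream need not contain any. Section 2 shows that the moments cannot tell the difference: every sample has the same moments as one with a constant number of distinct items.

Section 5 shows that $\sigma$ is either bounded or at least polynomial, and that one can decide which. At the precision above, a nonconstant moment statistic therefore costs either $\Theta(\frac1\epsilon\log^2N)$ bits, for deterministic algorithms and small $\epsilon\ge N^{-1/2}$, or $N^{\Omega(1)}$ bits.

Section 6 applies the criterion. All U-statistics with nonnegative polynomial kernels are stable, and so are all even central moments after clearing denominators. Skewness and correlation need linear space. We also construct a statistic for each rational exponent in $(0,1]$ and prove that sublinear space is undecidable.

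## 2. Samples with few distinct items.

We begin with the degree principle in the form that we need.

LEMMA 1. *Let $e,L\ge1$ and $y_1,\dots,y_n\in\mathbb R^e$. There are $y'_1,\dots,y'_n\in\mathbb R^e$, at most $(2L-1)^e$ of them distinct, such that $\sum_ip(y'_i)=\sum_ip(y_i)$ for every polynomial $p$ of degree at most $L$.*

*Proof.* For $\lambda>0$, minimize over $z_1,\dots,z_n\in\mathbb R^e$ the coercive function
$$\sum_{i,j}z_{ij}^{2L}+\lambda\sum_p\Big(\sum_ip(z_i)-\sum_ip(y_i)\Big)^2,$$
where $p$ ranges over the monomials of degree at most $L$. At a minimizer the gradient vanishes. Hence all the points $z_i$ solve one and the same system
$$\zeta_j^{2L-1}=p_j(\zeta)\qquad(1\le j\le e),$$
with $\deg p_j\le L-1$. Substituting these equations lowers the total degree. So, on the solution set, every polynomial agrees with one whose exponents are all below $2L-1$. Polynomials interpolate arbitrary values on a finite set, and therefore there are at most $(2L-1)^e$ solutions.

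The minimum is at most $\sum_{i,j}y_{ij}^{2L}$ for every $\lambda$. As $\lambda\to\infty$, the minimizers thus stay bounded and their moment errors tend to zero. Any limit point has the required properties. □

The remaining obstacle is that multiplicities are integers. We allow large ones to be fractional. For a positive integer $K$, a *$K$-sample* gives finitely many points of $X$, its *atoms*, weights that are either positive integers or real numbers at least $K$. Ordinary samples are $K$-samples, and a sum of $K$-samples is a $K$-sample. The definitions of $|A|$, $\mu$, $f$, and $r$ extend verbatim. The function $\sigma_\epsilon$ always refers to ordinary samples.

From now on $q$ denotes a real polynomial in $x$ of degree at most $kd$. Put
$$\langle A,q\rangle=\sum_xA(x)\min(1,|q(x)|).$$
Every atom has weight at least $1$, which gives the following.

FACT 1. *If $\langle A,q\rangle<1$, then $\langle A,q\rangle=\sum_xA(x)|q(x)|$.*

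LEMMA 2. *There is a constant $\kappa$, computable from $X$, $k$, and $d$, with the following property. For every $K$, every $K$-sample $A$, and every $q$, some $K$-sample $A'$ with at most $\kappa$ atoms has $\mu(A')=\mu(A)$ and $\langle A',q\rangle\ge\langle A,q\rangle$. If $A$ is ordinary, then $A'$ can be taken ordinary.*

*Proof.* Suppose that more than $D+1$ atoms have noninteger weight. Their vectors $(\phi(x),\min(1,|q(x)|))$ are linearly dependent. Move their weights along a dependence until one becomes an integer. This preserves $\mu(A)$ and $\langle A,q\rangle$, and the weights stay at least $K$. By repetition we may assume that $A$ is an ordinary sample $A_0$ plus at most $D+1$ further atoms.

Extend each item $x$ of $A_0$ by the coordinate $w=\min(1,|q(x)|)$ and by real slack coordinates satisfying
$$1-w^2=z^2,\qquad q(x)^2-w^2=z_0^2,\qquad x_i=z_i^2\quad\text{when }X_i=[0,\infty).$$
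For each finite $X_i$, add the equation $\prod_{a\in X_i}(x_i-a)=0$. Let $g$ be the sum of the squared residuals of all these equations. It has bounded degree and vanishes on the extended items.

Apply Lemma 1 to the extended items, with $L$ a constant at least $k$ and at least $\deg g$. The sum of $g$ over the new points is zero, so they all satisfy the equations. Each new point therefore has $x\in X$ and $w\le\min(1,|q(x)|)$. The moments of $x$ and the sum of $w$ are unchanged. Replace $A_0$ by the new points, without their extra coordinates. □

Next we show that fractional weights create no new sensitivity, provided that they are large.

LEMMA 3. *There is an integer constant $C$ with the following property. Let $0<\epsilon\le1$ and $K\ge C(\sigma(n+C)+1)$. If $A$ is a $K$-sample with at most $\kappa+1$ atoms and $|A|\le n$, then for every $x$,*
$$A(x)\min\big(1,\,r(A,x)/\epsilon\big)\le C\big(\sigma_\epsilon(n+C)+1\big).$$

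*Proof.* By Lagrange interpolation there is a constant $\Lambda\ge1$ such that a polynomial of degree at most $d$ in at most $\kappa+1$ variables, bounded by $1$ on the grid $\{0,\dots,d\}^J$, is bounded by $\Lambda$ on $[0,1]^J$. Here $J$ indexes the variables. Choose $C\ge\max(8\Lambda,(\kappa+1)d)$ so large that
$$\gamma=(1+2/C)^{(\kappa+1)d}-1\le\frac1{2\Lambda}.$$

Put $\tau=\sigma(n+C)+1$, $\tau_\epsilon=\sigma_\epsilon(n+C)+1$, and $t=A(x)$. We may assume $t>C\tau_\epsilon$. Let $J$ consist of $x$ and the atoms of noninteger weight, and define
$$G(z)=f\Big(\lfloor A\rfloor+\sum_{y\in J}z_y\,y\Big),$$
where $\lfloor A\rfloor$ rounds all weights down.

A grid point $z$ describes an ordinary sample of size at most $n+C$. In it, each $y\in J$ occurs at least $C\tau/2$ times. By the definition of $\sigma$, adding a copy of $y$ changes $G$ by at most $(2/C)|G(z)|$. Hence, throughout the grid,
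$$|G(z)-G(0)|\le\gamma|G(0)|.$$
Moreover, $x$ occurs at least $t/2$ times, and $2\tau_\epsilon/t<1$. Writing $e_x$ for the unit vector of $x$, the definition of $\sigma_\epsilon$ gives, on the grid,
$$|G(z+e_x)-G(z)|\le\frac{2\epsilon\tau_\epsilon}t|G(z)|\le\frac{4\epsilon\tau_\epsilon}t|G(0)|.$$

Interpolate both bounds at the vector of fractional parts of $A$. The first gives $|f(A)|\ge|G(0)|/2$. The second then gives
$$|f(A+x)-f(A)|\le\frac{8\Lambda\epsilon\tau_\epsilon}t|f(A)|.$$
Thus $t\,r(A,x)/\epsilon\le C\tau_\epsilon$. This includes the case $G(0)=0$, in which $r(A,x)=0$. □

## 3. Algorithm for MomentStatistic.

As in the exponential histogram, we divide the recent items into consecutive buckets and merge old buckets when they become small next to the newer data. Our buckets store exact moment vectors. What has to be found is the right meaning of "small."

Fix integers
$$K\ge C(\sigma(N+C)+1),\qquad T\ge\kappa C(\sigma_\epsilon(N+C)+1),$$
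each within a constant factor of its lower bound. If $f$ is stable, we take $K$ constant and $T=O(1/\epsilon)$. For a moment vector $v$, define
$$H(v,q)=\sup\{\langle A,q\rangle:\ A\text{ is a $K$-sample and }\mu(A)=v\}.$$
Since $K$-samples can be added, $H(u+v,q)\ge H(u,q)+H(v,q)$. In particular, $H$ never decreases when items are added.

Put $\theta=2^{-bkd}$. If $W$ is a sample of at most $N$ items of precision $b$, then $f(W)$ is an integer multiple of $\theta$. The *influence polynomial* of $W$ is
$$q_W(x)=\frac{P(\mu(W)+\phi(x))-P(\mu(W))}{\epsilon\max(|f(W)|,\theta)}.$$
It has degree at most $kd$, and its coefficients are rationals of $O(\ell)$ bits. Choose $Q=2^{O(\ell)}$ that bounds the Euclidean norm $\|q_W\|$ of its coefficient vector for all such $W$.

LEMMA 4. *For every such $W$, we have $H(\mu(W),q_W)\le T$.*

*Proof.* By Lemma 2 it suffices to bound $\langle A,q_W\rangle$ for $K$-samples $A$ with at most $\kappa$ atoms and $\mu(A)=\mu(W)$. Such a sample has $|A|\le N$. Since $f$ depends only on the moments, $|q_W(x)|\le r(A,x)/\epsilon$. Lemma 3 now bounds the contribution of each atom by $T/\kappa$. □

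Thus a bound on the influence of each repeated item has become a bound on the total truncated influence of all items, repeated or not.

**3.1. The approximation scheme.** Let $\psi(x)\in\mathbb R^E$ list the monomials of degree at most $kd$. We identify $q$ with the linear functional for which $q(x)=q\cdot\psi(x)$. Put $\eta=1/(4E)$. We say that $u$ is *negligible next to* $v$, and write $u\prec v$, if
$$H(v,q)\le T\ \Longrightarrow\ H(u,q)\le\eta\qquad\text{for every }q\text{ with }\|q\|\le Q.$$
This relation is preserved when items are added to $v$ or removed from $u$.

Each bucket stores its moment vector and the arrival time of its *oldest* item, modulo $2N$. We number the buckets from newest to oldest and call their vectors $u_1,u_2,\dots$. Their sum is kept in a vector TOTAL.

INVARIANT 1. *If bucket $i$ holds more than one item, then $u_i\prec u_1+\cdots+u_{i-1}$.*

INVARIANT 2. *Immediately after a sweep, $u_i+u_{i+1}\prec u_1+\cdots+u_{i-1}$ holds for no $i$.*

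**Algorithm Tick.**

1. If the oldest item of the oldest bucket has expired, drop that bucket and update TOTAL.
2. If an item $x$ arrives, create a bucket with vector $\phi(x)$ and update TOTAL.
3. If at least one item has arrived since the last sweep, and the number of such items is at least the number of buckets that sweep left, sweep again. Start with $i=1$ and continue while bucket $i+1$ exists. If $u_i+u_{i+1}\prec u_1+\cdots+u_{i-1}$, merge the two buckets and keep $i$. Otherwise increase $i$.
4. Report $P(\text{TOTAL})$.

Invariant 1 holds when a merged bucket is created, and later arrivals preserve it. For Invariant 2, note that a sweep leaves position $i$ only after a failed test, and from then on it can only enlarge bucket $i+1$.

LEMMA 5. *The reported value is within $\epsilon|f(W)|$ of $f(W)$.*

*Proof.* Let $V$ be the sample in the current buckets, and let $B$ be the most recently dropped bucket, if there is one. The window $W$ consists of $V$ and some items $x_1,\dots,x_p$ of $B$. If $p=0$, the answer is exact. Otherwise $B$ had more than one item, and all items newer than $B$ are in $V$. Invariant 1 therefore gives $\mu(B)\prec\mu(V)$.

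Put $W_i=V+x_1+\cdots+x_i$ and $q_i=q_{W_{i-1}}$. By Lemma 4,
$$H(\mu(V),q_i)\le H(\mu(W_{i-1}),q_i)\le T.$$
Hence $\langle B,q_i\rangle\le\eta$, and Fact 1 gives $\sum_j|q_i(x_j)|\le\eta$ for each $i$.

Consider the $p\times p$ matrix with entries $\pm q_i(x_j)$, where the sign of each row is chosen to make the diagonal nonnegative. Its rank is at most $E$. Its absolute row sums are at most $\eta$, so its eigenvalues have modulus at most $\eta$. Taking the trace,
$$\sum_i|q_i(x_i)|\le E\eta=\tfrac14.$$

If $f(W_{i-1})=0$, then $|f(W_i)|=\epsilon\theta|q_i(x_i)|<\theta$, so $f(W_i)=0$ too. Otherwise $|f(W_{i-1})|\ge\theta$. In both cases $f(W_i)=(1+\delta_i)f(W_{i-1})$ with $|\delta_i|\le\epsilon|q_i(x_i)|$. It follows that $f(W)=(1+\delta)f(V)$ with $|\delta|\le e^{\epsilon/4}-1\le\epsilon/2$, which proves the lemma. □

**3.2. The number of buckets.** In the exponential histogram, the count doubles after every $O(1/\epsilon)$ buckets. Here the growing quantity is a volume. The truncation in $\langle A,q\rangle$ allows $q$ to be huge on a few newer items, and we avoid those items by a random coloring.

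LEMMA 6. *A sweep leaves $O(T\ell)$ buckets.*

*Proof.* Group the buckets into pairs $(2g-1,2g)$, for $g=1,\dots,M$, with at most one left over. By Invariant 2, pair $g$ has a polynomial $q_g$ with $\|q_g\|\le Q$ and a $K$-sample $B_g$ such that
$$\mu(B_g)=u_{2g-1}+u_{2g},\qquad\langle B_g,q_g\rangle>\eta,\qquad H(u_1+\cdots+u_{2g-2},\,q_g)\le T.$$
The last inequality implies $\sum_{h<g}\langle B_h,q_g\rangle\le T$.

Color the pairs independently and uniformly with $2T$ colors. Call $g$ *good* if the sum of $\langle B_h,q_g\rangle$ over the indices $h<g$ of its own color is less than $1$. That sum has expectation at most $1/2$, so $g$ is good with probability at least $1/2$. Fix a coloring with at least $M/2$ good indices. It suffices to show that each color has $O(\ell)$ of them.

Fix a color, and build a convex body $Z\subset\mathbb R^E$ as follows. Start with the ball of radius $1/Q$ about the origin. For each $g$ of this color, in increasing order, replace $Z$ by the Minkowski sum
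$$Z+\sum_xB_g(x)\,[-\psi(x),\psi(x)].$$
Just before a good index $g$ is processed, Fact 1 shows that $|q_g|\le2$ on $Z$. The set being added contains the segment $[-a,a]$, where
$$a=\sum_xB_g(x)\operatorname{sign}(q_g(x))\,\psi(x),\qquad q_g\cdot a>\eta.$$
Every chord of $Z$ parallel to $a$ therefore has length at most $4\|a\|/\eta$. Adding $[-a,a]$ lengthens each such chord by $2\|a\|$. So the volume of $Z$ grows by a factor of at least $1+\eta/2$.

The samples $B_g$ have total weight at most $N$. Each atom has weight at least $1$ and the second moments are preserved, so each atom satisfies $\|x\|^2\le mN4^b$. Hence $Z$ always lies in a ball of radius $2^{O(\ell)}$. Its initial volume is $2^{-O(\ell)}$, so the color has $O(\ell)$ good indices. □

Between sweeps the number of buckets at most doubles, apart from an additive constant. A bucket takes $O(\ell)$ bits. By the rule in step 3, the amortized number of tests per arrival is $O(1)$.

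**3.3. The merge test.** By Lemma 2, $H(v,q)>h$ holds if and only if there are $\kappa$ points $x_j\in X$ and weights $c_j\in\{0,1,\dots,K\}\cup[K,\infty)$ with
$$\sum_jc_j\phi(x_j)=v,\qquad\sum_jc_j\min(1,|q(x_j)|)>h.$$
If $K$ is constant, then $u\prec v$ is a fixed first-order formula over the reals in the variables $u,v,T,Q$. Quantifier elimination [2] turns it into a fixed Boolean combination of polynomial inequalities. A test then costs $O(1)$ arithmetic operations on numbers of $O(\ell)$ bits. The hidden constant depends on $f$ and may be large.

For general $K$, restrict the polynomials in the definition of $\prec$ to those with rational coefficients of $O(\ell)$ bits, with enough bits to include every $q_W$. Lemmas 5 and 6 and their proofs are unaffected. Enumerate these polynomials, and enumerate the ways of declaring each weight to be either a specific integer below $K$ or a real number at least $K$. Each case is a fixed formula with parameters. Since $K,T=O(N)$, a test takes $O(\ell)$ working space and $2^{O(\ell)}$ time.

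We have proved the following.

THEOREM 1. *For every moment statistic, MOMENTSTATISTIC has a deterministic algorithm that uses $O((\sigma_\epsilon(2N)+1)\ell^2)$ bits. If the statistic is stable, the algorithm uses $O(\frac1\epsilon\ell^2)$ bits and $O(1)$ amortized arithmetic operations on $O(\ell)$-bit numbers per tick.*

## 4. Lower bounds.

We first show that duplicate sensitivity is a real obstruction.

THEOREM 2. *For every moment statistic there is a constant $b_0$ such that, if $b\ge b_0\log N$, every randomized algorithm for MOMENTSTATISTIC uses $\Omega(\sigma_\epsilon(N/3))-O(1)$ bits. At the same precision, every randomized factor-$\alpha$ approximation uses $\Omega(\sigma(N/3)/\alpha^2)-O(1)$ bits.*

We will find two nearby multiplicities of one item that the algorithm must tell apart, and then encode bits in the arrival times of that item. Two published results are needed.

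The first concerns INDEX, in which Alice holds $M$ bits and sends one message to Bob, who must recover the bit at a position known only to him. Success probability $2/3$ requires $\Omega(M)$ bits of communication [13].

The second is [2, Theorem 4.1.2]. Consider a system of strict polynomial inequalities, of constant degree in a constant number of variables, with integer coefficients of $\beta$ bits. If it has a real solution, then it has a rational solution whose numerators and denominators have $O(\beta)$ bits.

*Proof of Theorem 2.* Put $a=\lfloor\sigma_\epsilon(N/3)/2\rfloor$, and assume $a\ge1$. There is a sample $A=A_0+tx$ with $|A|\le N/3$, $t>a$, and
$$|f(A+x)-f(A)|>\frac{\epsilon a}t\,|f(A)|.\tag{1}$$
By Lemma 2 we may assume that $A_0$ has at most $\kappa$ distinct items.

We first arrange that these items have precision $b$. Fix the multiplicities and the coordinates that range over finite sets. By continuity, coordinates in $[0,\infty)$ may be taken positive. Squaring (1) and clearing denominators gives a strict system as above, with $\beta=O(\log N)$. Take a rational solution with $O(\log N)$ bits. Each inequality holds there with margin $N^{-O(1)}$, and the gradients within unit distance are at most $N^{O(1)}$. For large enough $b_0$, rounding to precision $b$ therefore preserves (1).

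Let $g(z)=f(A_0+zx)$, a polynomial of degree at most $d$. Let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. For every integer $h\ge1$,
$$g(t+1)-g(t)=\sum_{j=1}^d\big(g(t+jh)-g(t)\big)L_j(1/h).$$
Since $L_j(0)=0$ for $j\ge1$, we have $\sum_{j\ge1}|L_j(1/h)|\le C_d/h$ for a constant $C_d$. Take $h=\lceil4C_dt/a\rceil$. By (1), some $\Delta\in\{h,2h,\dots,dh\}$ satisfies
$$|g(t+\Delta)-g(t)|>4\epsilon|g(t)|.$$
As $\epsilon\le1/2$, no number approximates both $g(t)$ and $g(t+\Delta)$ with relative error $\epsilon$. Also $\Delta=O(t/a)$, so $M=\lfloor t/\Delta\rfloor$ is $\Omega(a)-1$.

Alice encodes $M$ bits in $M$ blocks of $2\Delta$ ticks each. For a $0$ she places $\Delta$ copies of $x$ in the first half of the block, and for a $1$ she places them in the second half. The other half is idle. She runs the algorithm on these ticks and sends its memory to Bob.

To recover bit $i$, Bob appends $N-(2(M-i)+1)\Delta$ ticks, so that the window starts in the middle of block $i$. He uses them to insert $A_0$ and $t-(M-i)\Delta$ copies of $x$, and leaves the rest idle. There is room, because he has at least $N-2t\ge N/3$ ticks. The window is now $A_0+tx$ if the bit is $0$, and $A_0+(t+\Delta)x$ if it is $1$. The answer reveals the bit, so the memory has $\Omega(M)$ bits.

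For factor-$\alpha$ approximation, use (1) with $\epsilon=1$ and take $h=\lceil2\alpha^2C_dt/a\rceil$. This gives $|g(t+\Delta)|>\alpha^2|g(t)|$ and $M=\Omega(a/\alpha^2)-1$. The same reduction applies. □

At the other end of the scale, no statistic is easier than counting unless it is constant.

THEOREM 3. *Let $f$ be a moment statistic that is not constant on samples. There is $\epsilon_0>0$ such that, for $N^{-1/2}\le\epsilon\le\epsilon_0$ and $b$ at least a suitable constant, every deterministic algorithm for MOMENTSTATISTIC uses $\Omega(\frac1\epsilon\log^2N)$ bits.*

*Proof.* Choose $A_0$ and $x$ with $f(A_0+x)\ne f(A_0)$. By continuity they may be taken to have constant precision. The polynomial $g(z)=f(A_0+zx)$ is nonconstant. After changing the sign of $f$ if necessary and adding enough copies of $x$ to $A_0$, all its coefficients are positive. Then
$$\frac{g'(z)}{g(z)}\ge\frac c{z+1}\qquad(z\ge0)$$
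for a constant $c>0$. An estimate of $g(z)$ with relative error $\epsilon$ therefore determines $z+1$ up to a factor $1\pm O(\epsilon)$. For small $\epsilon$, it determines the integer $z\ge0$ with relative error $O(\epsilon)$.

Reserve the first $|A_0|$ ticks of every period of $N$ ticks for the items of $A_0$. In the other ticks, encode a bit stream, using $x$ for $1$ and an idle tick for $0$. Every window then consists of $A_0$ and the encoding of the last $N'=N-|A_0|$ bits. With $O(\log N)$ additional bits, we have estimated the number of 1's among the last $N'$ bits with relative error $O(\epsilon)$.

By [8, Theorem 2], doing this deterministically with relative error below $1/j$, for an integer $j\le4\sqrt{N'}$, takes at least $\frac j{16}\log^2(N'/j)$ bits. Take $j=\Theta(1/\epsilon)$. □

## 5. The gap above $\log^2N$.

It remains to exclude slowly growing sensitivities.

THEOREM 4. *If a moment statistic is not stable, then $\sigma(n)=\Omega(n^\delta)$ for some $\delta>0$. Given $X$ and $P$, it is decidable whether the statistic is stable.*

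*Proof.* Consider weighted samples $A=\sum_{j=0}^\kappa c_jx_j$. A *pattern* consists of a set $J\subseteq\{0,\dots,\kappa\}$ containing $0$, together with a fixed nonnegative integer value of $c_j$ for each $j\notin J$. Call the pattern *bad* if for every $\lambda\ge1$ there are points $x_j\in X$ and real weights $c_j\ge\lambda$, for $j\in J$, such that
$$c_0\min(1,r(A,x_0))\ge\lambda.\tag{2}$$

Suppose that $\sigma$ is unbounded. Take a sequence of samples and items along which $A(x)\min(1,r(A,x))\to\infty$. In each sample, apply Lemma 2 to the items other than $x$. The samples now have the form above, with $x_0=x$ and integer weights. Pass to a subsequence on which each weight is constant or tends to infinity. This produces a bad pattern.

Now take any bad pattern, and let $n(\lambda)$ be the infimum of $|A|$ over the witnesses for $\lambda$. By quantifier elimination this function is semialgebraic. A semialgebraic function on a half-line is eventually bounded by a polynomial [3, Proposition 2.6.1]. So for some integer $e\ge1$ and every large integer $\lambda$, there is a witness with $|A|\le\lambda^e$. It is a $\lambda$-sample with at most $\kappa+1$ atoms.

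If $C(\sigma(\lambda^e+C)+1)<\lambda$, then Lemma 3, with $K=\lambda$ and $\epsilon=1$, contradicts (2). Therefore
$$\sigma(\lambda^e+C)\ge\lambda/C-1$$
for all large integers $\lambda$. Since $\sigma$ is nondecreasing, $\sigma(n)=\Omega(n^{1/e})$.

We have shown that $f$ is unstable if and only if some pattern is bad. On the other hand, $f$ is stable if and only if, for some integer $K$, every $K$-sample with at most $\kappa+1$ atoms satisfies $A(x)\min(1,r(A,x))\le K$ for all $x$. Necessity is Lemma 3. Sufficiency follows by applying Lemma 2 to the items other than $x$.

For a given pattern, or a given $K$, the relevant condition is a first-order sentence over the reals and can be decided. Test all patterns and all $K$ alternately. Exactly one of the two searches succeeds. □

Combining Theorems 1–4 gives the dichotomy.

THEOREM 5. *Let $f$ be a nonconstant moment statistic, and let $b_0\log N\le b=O(\log N)$. Exactly one of the following holds, and it is decidable which.*

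1. *The statistic is stable, and the deterministic space complexity of MOMENTSTATISTIC is $\Theta(\frac1\epsilon\log^2N)$ bits for $N^{-1/2}\le\epsilon\le\epsilon_0$.*
2. *The statistic is unstable, and there is $\delta>0$ such that every randomized constant-factor approximation needs $\Omega(N^\delta)$ bits.*

## 6. Applications.

In this section the precision is as in Theorem 5. Sensitivity can often be bounded by differentiation.

FACT 2. *Let $c\ge1$. Suppose that every function $g(t)=f(A_0+tx)$ satisfies $t|g'(t)|\le c|g(t)|$ for all real $t\ge1$ with $|A_0|+t\le n+1$. Then $\sigma(n)\le2c$.*

Indeed, for $t\ge c$, Grönwall's inequality gives $|g(t+1)-g(t)|\le(e^{c/t}-1)|g(t)|\le(2c/t)|g(t)|$. Smaller multiplicities contribute at most $c$.

**6.1. U-statistics.** Let $h$ be an integer polynomial that is nonnegative on $X^p$. Let $f(A)$ be the sum of $h$ over all ordered $p$-tuples of distinct occurrences in $A$. By inclusion–exclusion, $f$ is a moment statistic. Grouping the tuples by the number of copies of $x$ that they use gives
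$$f(A_0+tx)=\sum_{j=0}^pa_j\binom tj,\qquad a_j\ge0.$$
For $t\ge2p$ we have $\binom{t+1}j\le(1+2p/t)\binom tj$. Hence $f$ is stable and can be maintained in $O(\frac1\epsilon\log^2N)$ bits.

The kernel need not be a sum of squares. The kernel $(x-y)^2$ gives $2(ns_2-s_1^2)$, which recovers the bound for the variance. The kernel $\det(x_1,\dots,x_m)^2$ gives Gram determinants. The kernel $xy$ on $[0,\infty)$ gives $s_1^2-s_2$. Estimating $s_1$ and $s_2$ separately fails for this last statistic as soon as one item dominates the others.

**6.2. Central moments and correlation.** Let $\bar x$ be the mean, and put $M_j=\sum_yA(y)(y-\bar x)^j$. Then $n^jM_j$ is a moment statistic. If $x$ has weight $t$, then
$$t\,\frac{\partial M_j}{\partial t}=t(x-\bar x)^j-j\,\frac{t(x-\bar x)}n\,M_{j-1}.$$
For even $j$, the first term is at most $M_j$. The second is at most $jM_j$ in absolute value, because Hölder's inequality gives
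$$\Big(\sum_yA(y)|y-\bar x|\Big)\Big(\sum_yA(y)|y-\bar x|^{j-1}\Big)\le nM_j.$$
By Fact 2, $n^jM_j$ is stable. Relative errors add, to first order, under products and quotients. Thus every even central moment, and the kurtosis $nM_4/M_2^2$ whenever it is defined, can be maintained in $O(\frac1\epsilon\log^2N)$ bits.

In contrast, $M_3$ vanishes on $t$ copies each of $1$ and $-1$, and becomes nonzero when another $1$ is added. The covariance behaves in the same way on $t$ copies each of the four points $(\pm1,\pm1)$. After clearing denominators, both statistics have $\sigma(n)=\Omega(n)$, so both need $\Omega(N)$ bits. The same holds for skewness and correlation, since the variances needed to undo their normalization cost only $O(\log^2N)$ bits.

**6.3. Intermediate exponents.** Take $X=\mathbb R$ and $f=s_2+s_1^2$. If $x$ has weight $t$, then $t|x|\le\sqrt{ns_2}$, so
$$t\,\Big|\frac{\partial f}{\partial t}\Big|\le s_2+2|s_1|\sqrt{ns_2}\le(1+\sqrt n)f.$$
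On a sample of $\pm1$'s with $s_1=\Theta(\sqrt n)$ positive, another $1$ has relative effect $\Omega(1/\sqrt n)$. Hence $\sigma(n)=\Theta(\sqrt n)$. The same idea gives any rational exponent.

THEOREM 6. *For every rational $\rho\in(0,1]$ there is a moment statistic on $\mathbb R$ that, for fixed $\epsilon$ and precision as in Theorem 5, needs $\Omega(N^\rho)$ bits and can be maintained in $O(N^\rho\log^2N)$ bits.*

*Proof.* Write $\rho=i/j$ and take $f=n^{2i}s_1^{2j}+(ns_2)^j$. Both $n^\rho|s_1|$ and $\sqrt{ns_2}$ are at most $f^{1/(2j)}$. Using $t|x|\le\sqrt{ns_2}$ again,
$$t\,\Big|\frac{\partial f}{\partial t}\Big|\le(2i+2j)f+2j\,(n^\rho|s_1|)^{2j-1}\,n^\rho\,t|x|=O(n^\rho f).$$
So $\sigma(n)=O(n^\rho)$.

For the converse, take $n$ items equal to $\pm1$ with $n^{1-\rho}\le s_1\le n^{1-\rho}+2$. Then $f=O(n^{2j})$, and another $1$ increases $f$ by at least $n^{2i}s_1^{2j-1}\ge n^{2j}/s_1$. Since $1$ occurs at least $n/2$ times, $\sigma(n)=\Omega(n^\rho)$. Apply Theorems 1 and 2. □

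**6.4. Sublinear space.** Although polylogarithmic space is decidable, the exponent cannot be computed.

THEOREM 7. *Fix $\epsilon=1/2$. Given a finite domain $X$ and a polynomial $P$, it is undecidable whether MOMENTSTATISTIC can be solved in $o(N)$ bits. This holds even under the promise that either $O(\sqrt N\log^2N)$ bits suffice or $\Omega(N)$ bits are necessary.*

*Proof.* It is undecidable whether an integer polynomial $R(c_1,\dots,c_p)$ has a zero in nonnegative integers [15]. Let $R$ have degree $e\ge1$, and take $X=\{0,1\}^p\times\{-1,0,1\}$. For a sample of size $n$, let $c_1,\dots,c_p,z$ be the coordinate sums. Put $y=1+c_1+\cdots+c_p$ and
$$f=n^2R(c)^2+y^{8e}+z^2.$$

Suppose that $R$ has a zero. Realize it with a constant number of items whose last coordinate is $0$, and add $t$ copies each of $(0,\dots,0,1)$ and $(0,\dots,0,-1)$. The value of $f$ is a constant, and one more copy of either item increases it by $1$. So $\sigma(n)=\Omega(n)$.

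Suppose that $R$ has no zero. Then every sample satisfies
$$f\ge n^2+y^{8e}\ge n^{3/2}y^{2e}.$$
Add a copy of an item $x$ that occurs $t\ge1$ times. We have $t\le n$, and also $t\le y$ if the addition changes $c$. Multiplied by $t$, the changes in the three terms of $f$ are therefore $O(n^2y^{2e})$, $O(y^{8e})$, and $O(n^2)$. Each of these is $O(\sqrt n\,f)$, so $\sigma(n)=O(\sqrt n)$. Theorems 1 and 2 finish the proof. □

## 7. Conclusion.

For polynomials in the sample moments, the cost of a sliding window is governed by the response to a duplicate. Up to logarithmic factors and a rescaling of $N$, the hardest streams need only hide the arrival times of one repeated value. The bound proved for counting in [8] holds for every stable statistic, and every unstable one needs polynomial space.

Several questions remain. Our lower bounds use idle ticks, and it would be useful to have the corresponding criterion for windows that always hold exactly $N$ items. Our treatment of quotients covers stable denominators, but not general rational functions of the moments. Finally, we have treated the dimension and the degree as constants, and the dependence on them is open.
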